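\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\wstar}{\stackrel{\star}{\rightharpoonup}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Generic Shadowing of Approximate Extremals in Optimal Control with Full-Rank Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Numerical methods for mixed constrained optimal control stop when the weak maximum principle holds up to a small residual. The theory of the asymptotic weak maximum principle justifies this test when the controls converge strongly. In nonconvex problems they may oscillate instead. We give a polynomial example in which the residuals tend to zero while the distance to every extremal remains at least one, and we prove that this behaviour is exceptional.

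Fix the initial state, twice continuously differentiable dynamics, and full-rank mixed constraints with nonempty compact control sets. Take a Baire generic running cost, continuous in time and smooth in the other variables. Then every bounded sequence with vanishing residual and uniformly integrable multipliers approaches the set of exact extremals. The approximation is uniform for states and costates, and holds in $L^1$ for controls and multipliers. Terminal equality constraints are allowed, for generic right-hand sides and under a controllability condition. No convexity, second-order condition, descent property or convergence of the sequence is assumed. For a free terminal state and dynamics of linear growth, we deduce that generically all KKT points of the Euler transcription approach the extremal set, and that this possibly noncompact set is stable in the Hausdorff distance.
\end{abstract}

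\section{Introduction}

In nonlinear programming, the approximate KKT conditions of Andreani et al.\ \cite{AHM} describe the output of practical algorithms, and the cone continuity property \cite{AMRS} ensures that limits of such outputs are KKT points. Bounded sequences in finite dimensions have limit points. Under that property, therefore, a bounded iterate with a sufficiently small residual is close to an exact KKT point. This is the reason to use the residual as a stopping criterion. B\"orgens et al.\ \cite{BKMW} extended the statement about limits to Banach spaces.

For optimal control with mixed constraints, Moreira and de Oliveira introduced the Asymptotic Weak Maximum Principle (AWMP) \cite{MO1} and the associated constraint qualification, AWMP-regularity \cite{MO2}. Under this qualification and some domination hypotheses, a feasible limit of an AWMP sequence is an extremal, provided that \emph{the controls converge strongly in $L^1$}. No constraint qualification supplies this convergence. Even with box constraints, the controls may have no convergent subsequence. It thus remains to decide whether a process that passes the stopping test is close to any extremal at all.

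We study this question for Problem (P), given by
\begin{align*}
&\text{minimize }\ \ell(x(1))+\int_0^1L(t,x(t),u(t))\dif t\\
&\text{over }\ (x,u)\in W^{1,1}([0,1];\R^n)\times L^\infty([0,1];\R^m)\text{ satisfying}\\
&\qquad \dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\\
&\qquad b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le0\ \text{ a.e.},\\
&\qquad x(0)=x_0,\quad h(x(1))=e.
\end{align*}
Here $b,g,h$ take values in $\R^{m_b},\R^{m_g},\R^{m_h}$, and any of them may be absent. The data are twice continuously differentiable in $(x,u)$. The mixed constraints have full rank and define nonempty compact control sets.

In general the answer is negative, even for polynomial data (Example \ref{ex}). Our main result, Theorem \ref{main}, shows that it is positive for a generic pair $(L,e)$, all other data being fixed. Consider a bounded sequence with uniformly integrable multipliers and vanishing residuals, the pointwise conditions being measured in the $L^1$ norm. If terminal constraints are present, suppose also that its relaxed limits are controllable. Then the sequence is \emph{shadowed} by exact extremals: its distance from the extremal set tends to zero, with controls and multipliers compared in $L^1$. Neither the sequence nor its shadow need have a limit point. Genericity is meant in the Baire sense, among costs that are continuous in $t$ and of class $C^s$, $2\le s\le\infty$, in $(x,u)$.

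The literature has dealt with the lack of compactness in several ways. Williamson and Polak \cite{WP} take limit points among relaxed controls. This yields optimality conditions for the relaxed limit, but no ordinary extremal near the iterates. Coron et al.\ \cite{CDZ} study a condition of Palais--Smale type in connection with the existence of optimal controls. Compactness cannot be the reason for our result, since the extremal set in Example \ref{ex} is noncompact for an open set of costs.

Estimates of the distance to an extremal are provided by strong regularity and subregularity; see Dontchev and Hager \cite{DH}, Osmolovskii and Veliov \cite{OV} and, for discretizations, Dontchev et al.\ \cite{DHM}. These results give rates. However, they are local and require a coercive second variation at a reference solution.

Generic existence and well-posedness theorems, such as those of Ioffe and Zaslavski \cite{IZ,Z}, concern global minimizers and minimizing sequences. A stopping test cannot recognize such sequences, and we make no assumption on the value of the cost. To our knowledge, shadowing of arbitrary approximate extremals without compactness or coercivity is new, even for pure control constraints.

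Several ideas in the proof are borrowed. Its outline, a closing lemma followed by a category argument, is that of Pugh's general density theorem \cite{Pugh}, and is related to Fort's essential fixed points \cite{Fort}. Sard's theorem is applied to KKT systems as in Spingarn and Rockafellar \cite{SR}. The use of oscillations in time to avoid a singular set is akin to regularization by noise \cite{CG}. Solving nonconvex inclusions by continuous selections in $L^1$ goes back to Antosiewicz and Cellina \cite{AC} and Fryszkowski \cite{Fry}. The difficulty specific to our problem is that one perturbation must serve a noncompact family of oscillating controls. We meet it by perturbing their relaxed limit, in a way that allows any sufficiently fine oscillation pattern to be restored afterwards.

Section \ref{prel} contains the hypotheses and definitions. Section \ref{shad} proves the shadowing theorem and presents the example. Section \ref{crit} gives a criterion for the hypothesis on multipliers and derives the numerical consequences. Conclusions are drawn in Section \ref{conc}.

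\section{Preliminaries}\label{prel}

We write $I=[0,1]$. Subscripts $x$ and $u$ denote derivatives, and $\wstar$ denotes weak$^\star$ convergence in $L^\infty$. A set is \emph{comeagre} if it contains a countable intersection of open dense sets. Put
\[
\Gamma(t,x):=\{u: b(t,x,u)=0,\ g(t,x,u)\le0\}.
\]
The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] The functions $\ell$ and $h$ are of class $C^2$. The functions $f,b,g$ and their derivatives in $(x,u)$ up to order two are continuous in $(t,x,u)$.
\item[(H2)] The sets $\Gamma(t,x)$ are nonempty, and are uniformly bounded when $x$ ranges over a bounded set.
\item[(H3)] If $u\in\Gamma(t,x)$, the gradients in $u$ of the $b_i$ and of the active $g_j$ are linearly independent at $(t,x,u)$.
\end{itemize}
By the implicit function theorem, $\Gamma$ is continuous. By compactness, each bounded set of points $(t,x,u)$ admits $\tau>0$ such that
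\begin{equation}\label{rank}
|b|\le\tau,\ \ \max_j g_j\le\tau\quad\Longrightarrow\quad |A^T\mu|\ge\tau|\mu|\ \text{ for all }\mu,
\end{equation}
where the rows of $A$ are the $\nabla_ub_i$ and those $\nabla_ug_j$ with $g_j\ge-\tau$.

Fix $s\in\{2,3,\dots,\infty\}$. Let $\cL$ be the Fr\'echet space of costs $L$ whose derivatives in $(x,u)$ up to order $s$ are continuous in $(t,x,u)$. Its topology is that of uniform convergence of these derivatives, including order zero, on compact sets. We write $L(t)$ for $L(t,\cdot,\cdot)$.

With $\theta=(x,p)$ and $w=(u,q,r)$, define
\begin{align*}
\cH_L(t,\theta,w)&:=p\cdot f-L+q\cdot b+r\cdot g,\\
X_L(t,\theta,w)&:=(f,-\nabla_x\cH_L),\\
K_L(t,\theta)&:=\{w:\nabla_u\cH_L=0,\ b=0,\ \max\{g,r\}=0\}.
\end{align*}
The maximum is componentwise, so the last condition means $g\le0$, $r\le0$ and $r_jg_j=0$ for all $j$. Thus $K_L(t,\theta)$ is the set of KKT points for maximizing $p\cdot f-L$ over $\Gamma(t,x)$. It is nonempty, and its graph is closed in $(L,t,\theta,w)$. The multipliers are determined by $u$. By \eqref{rank} they are bounded by $c(1+|p|)$, locally uniformly in $(L,x)$.

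At $w\in K_L(t,\theta)$, let $G$ consist of $b$ and the active components of $g$. We call $w$ \emph{regular} if $g_j+r_j<0$ for all $j$ and the matrix
\begin{equation}\label{bord}
\begin{pmatrix}(\cH_L)_{uu}&G_u^T\\ G_u&0\end{pmatrix}
\end{equation}
is nonsingular. Near a regular point, $K_L$ is described by the square system
\begin{equation}\label{square}
\nabla_u\cH_L=0,\qquad G=0,\qquad r_j=0\ \text{ for inactive }j.
\end{equation}
Hence regular points are isolated, and nearby KKT points of nearby data are regular.

Let $Z:=C(I;\R^{2n})\times\R^{m_h}$, with elements $z=(\theta,\pi)$ and norm $\|\theta\|_\infty+|\pi|$. For $v=(v_1,v_2)\in L^1(I;\R^{2n})$, define $T_e(z,v)\in Z$ by
\[
T_e(z,v):=\Big(x_0+\int_0^{\cdot}v_1,\ \ -\nabla\ell(x(1))-h_x(x(1))^T\pi-\int_{\cdot}^1v_2,\ \ \pi+h(x(1))-e\Big).
\]
The equation $z=T_e(z,X_L(\cdot,\theta,w))$ comprises the state and adjoint equations, the endpoint constraints and the transversality condition.

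\begin{definition}
A \emph{candidate} is a pair $(z,w)$ with $z\in Z$, $u\in L^\infty$ and $(q,r)\in L^1$. Its \emph{residual} for $(L,e)$ is
\[
\res(z,w):=\|z-T_e(z,X_L(\cdot,\theta,w))\|+\int_0^1\big(|\nabla_u\cH_L|+|b|+|\max\{g,r\}|\big)\dif t.
\]
An \emph{extremal} is a candidate with zero residual, and $\cE(L,e)$ is the set of extremals. Distances between candidates are measured by $\|z-\tilde z\|+\|w-\tilde w\|_{L^1}$.
\end{definition}

Extremals are exactly the feasible processes, together with multipliers, that satisfy the weak maximum principle in normal form.

\begin{definition}
An \emph{approximate extremal sequence} is a sequence of candidates with $\res(z^k,w^k)\to0$. It is \emph{tight} if $\|(x^k,u^k)\|_\infty$ and $|\pi^k|$ are bounded and $\{(q^k,r^k)\}$ is uniformly integrable.
\end{definition}

These sequences are normal, asymptotically feasible counterparts of the AWMP sequences in \cite{MO2}. As in that paper, weak convergence of the error in the adjoint equation suffices. For $\nabla_u\cH_L$ we require convergence in norm; Remark \ref{weak} explains why.

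A \emph{Young measure} is a measure $\nu=\dif t\otimes\nu_t$ on $I\times\R^d$, where the $\nu_t$ are probability measures. A sequence $\{w^k\}$ \emph{generates} $\nu$ if $\dif t\otimes\delta_{w^k(t)}\to\nu$ narrowly. We use the following standard facts; see \cite{Val} for the first two.
\begin{itemize}
\item[(Y1)] A uniformly integrable sequence has a subsequence generating some $\nu$. Along it, $\int\psi(t,w^k(t))\dif t\to\int\psi\dif\nu$ for every Carath\'eodory function with $|\psi|\le c(1+|w|)$.
\item[(Y2)] A Young measure with bounded support is generated by a sequence with $w^k(t)\in\supp\nu_t$ a.e. In particular, a measurable function with values in a simplex is a weak$^\star$ limit of functions with values in its vertices.
\item[(Y3)] On the set $\mathcal Y$ of Young measures with finite first moment, let $\cW(\nu,\nu')$ be the integral over $I$ of the Kantorovich distance between $\nu_t$ and $\nu'_t$. This metric is separable, and convergence in it implies narrow convergence. It equals the minimum of $\int|w-w'|$ over measures in $(t,w,w')$ with marginals $\nu$ and $\nu'$. Consequently, it is narrowly lower semicontinuous.
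\end{itemize}
We give $Z\times\mathcal Y$ the metric $D((z,\nu),(z',\nu')):=\|z-z'\|+\cW(\nu,\nu')$.

\begin{definition}
A pair $(z,\nu)\in Z\times\mathcal Y$ is a \emph{relaxed extremal} of $(L,e)$ if
\[
\supp\nu_t\subset K_L(t,\theta(t))\ \text{ a.e.},\qquad
z=T_e\Big(z,\ t\mapsto\int X_L(t,\theta(t),w)\dif\nu_t(w)\Big).
\]
\end{definition}

For a relaxed extremal, $\nu$ has bounded support and $\theta$ is Lipschitz.

\begin{lemma}\label{limit}
Every tight approximate extremal sequence has a subsequence such that $z^k\to z$, $\{w^k\}$ generates $\nu$, and $(z,\nu)$ is a relaxed extremal.
\end{lemma}
\begin{proof}
Along the sequence, $|X_L|\le c(1+|p^k|+|(q^k,r^k)|)$. Gronwall's inequality bounds $p^k$, so the functions $X_L(\cdot,\theta^k,w^k)$ are uniformly integrable. By the Arzel\`a--Ascoli theorem, the points $T_e(z^k,X_L(\cdot,\theta^k,w^k))$ have a convergent subsequence, and hence so do the $z^k$. Now apply (Y1) to $(\theta^k,w^k)$ in both terms of the residual.
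\end{proof}

The last definition matters only when there are terminal constraints. Let $\mathcal N$ be the set of $(t,x,p,u)$ such that $u\in\Gamma(t,x)$ and, for some $(q,r)$ of arbitrary signs,
\[
\nabla_u(p\cdot f+q\cdot b+r\cdot g)=0,\qquad r_jg_j=0\ \text{ for all }j.
\]
These multipliers are unique and locally bounded by $c|p|$. Therefore $\mathcal N$ is closed, and $\Psi:=\nabla_x(p\cdot f+q\cdot b+r\cdot g)$ is continuous on it. We extend $\Psi$ continuously to the whole space.

\begin{definition}\label{ctrl}
Let $x$ be a continuous arc and $\mu$ a Young measure in the variable $u$. The pair $(x,\mu)$ is \emph{controllable} if there are no $\hat\pi\ne0$ and $\hat p\in W^{1,1}$ such that $(t,x(t),\hat p(t),u)\in\mathcal N$ for $\mu$-a.e.\ $(t,u)$ and
\[
-\dot{\hat p}(t)=\int\Psi(t,x(t),\hat p(t),u)\dif\mu_t(u),\qquad -\hat p(1)=h_x(x(1))^T\hat\pi .
\]
An element $(z,\nu)$ is controllable if its state $x$ and the $(t,u)$-marginal of $\nu$ form a controllable pair. A sequence of candidates is controllable if every limit point of $(x^k,\dif t\otimes\delta_{u^k(t)})$, for uniform and narrow convergence, is controllable.
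\end{definition}

This is the dual form of the usual controllability condition for the system linearized along the active constraints. \emph{It always holds when $m_h=0$.}

\begin{lemma}\label{open}
If $x^k\to x$ uniformly, $\mu^k\to\mu$ narrowly and $(x,\mu)$ is controllable, then $(x^k,\mu^k)$ is controllable for all large $k$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, take $(\hat p^k,\hat\pi^k)$ as in Definition \ref{ctrl} with $|\hat\pi^k|=1$. The supports of the $\mu^k$ are uniformly bounded by (H2). Since $|\Psi|\le c|p|$ on the relevant part of $\mathcal N$, the $\hat p^k$ are bounded and equi-Lipschitz. Pass to the limit in the integrated adjoint equation and in $\int\dist((t,x^k,\hat p^k,u),\mathcal N)\dif\mu^k=0$. The result contradicts the controllability of $(x,\mu)$.
\end{proof}

We shall use the Leray--Schauder degree \cite{Dei} and the following theorem. A subset of $L^1$ is \emph{decomposable} if, together with $w$ and $w'$, it contains $1_Ew+1_{I\setminus E}w'$ for every measurable $E$.

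\begin{theorem}[Fryszkowski \cite{Fry}]\label{fry}
A lower semicontinuous set-valued map from a compact metric space to $L^1(I;\R^d)$ with nonempty closed decomposable values has a continuous selection.
\end{theorem}

\section{Shadowing of Approximate Extremals}\label{shad}

The proof has three parts. First, for generic costs the sets $K_L$ are finite almost everywhere along every Lipschitz arc. Second, a nondegenerate relaxed extremal gives rise to exact extremals with prescribed oscillation patterns. Third, a controllable relaxed extremal can be made nondegenerate by a small change of $(L,e)$. A category argument then joins these facts.

\begin{definition}
$\cS$ is the set of $L\in\cL$ such that, for every Lipschitz arc $\theta$, the set $K_L(t,\theta(t))$ is finite for almost every $t$.
\end{definition}

\begin{lemma}\label{finite}
The set $\cS$ is comeagre in $\cL$.
\end{lemma}
\begin{proof}
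Let $\Sigma$ be the set of $(L,t,\theta)$ for which $K_L(t,\theta)$ contains a point that is not regular. It is closed. Outside $\Sigma$, the set $K_L(t,\theta)$ is compact and discrete, hence finite.

We claim that, for fixed $(L,t,\theta)$,
\begin{equation}\label{sard}
(L+a\cdot u,\,t,\theta)\notin\Sigma\quad\text{for almost every }a\in\R^m.
\end{equation}
For $J\subset\{1,\dots,m_g\}$, consider the points $w$ with $b=0$, with $g_j=0$ for $j\in J$, and with $g_j<0=r_j$ for $j\notin J$. By (H3), they form an $m$-dimensional manifold. The KKT points of $L+a\cdot u$ with active set $J$ lie on it and satisfy $\nabla_u\cH_L=a$. The critical points of the $C^1$ map $\nabla_u\cH_L$ on this manifold are those where \eqref{bord} is singular. Their image is null by Sard's theorem. The hypersurfaces $r_j=0$, $j\in J$, also have null images. This proves \eqref{sard}.

For $R\in\mathbb N$, let $\Theta_R$ be the compact set of arcs whose norm and Lipschitz constant are at most $R$. Let $\mathcal A_R$ consist of the costs $L$ for which, for some $\theta\in\Theta_R$, the set $\{t:(L,t,\theta(t))\in\Sigma\}$ has measure at least $1/R$. Since $\Sigma$ is closed, Fatou's lemma shows that $\mathcal A_R$ is closed.

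Suppose that $L$ is interior to $\mathcal A_R$. Take a small closed ball $B\subset\R^m$ about the origin. By (Y2) and Lusin's theorem, there are continuous $a^k:I\to B$ generating $\dif t\otimes\beta$, where $\beta$ is the uniform distribution on $B$. If $B$ is small enough, all the costs $L+a^k(t)\cdot u$ belong to $\mathcal A_R$. We may assume that the corresponding arcs $\theta^k$ converge to some $\theta$.

The distribution of $(t,\theta^k(t),a^k(t))$ gives mass at least $1/R$ to the closed set $\{(t,\vartheta,a):(L+a\cdot u,t,\vartheta)\in\Sigma\}$. So does the limit distribution $\dif t\otimes\delta_{\theta(t)}\otimes\beta$. This contradicts \eqref{sard} and Fubini's theorem. Thus each $\mathcal A_R$ is nowhere dense, and $\cS$ contains the complement of their union.
\end{proof}

\begin{lemma}\label{select}
Let $L\in\cS$, and let $\Theta\subset C(I;\R^{2n})$ be a compact set of Lipschitz arcs. There is a continuous map $S:\Theta\to L^1$ such that $S(\theta)(t)\in K_L(t,\theta(t))$ a.e.
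\end{lemma}
\begin{proof}
Let $M(t,\theta)$ consist of those $w\in K_L(t,\theta)$ for which $u$ is a local maximizer of $p\cdot f-L$ on $\Gamma(t,x)$. It is nonempty. By continuity of $\Gamma$, maximality on an open ball of fixed radius is a closed condition. Hence the graph of $M$ is a countable union of closed sets.

Suppose that $K_L(t,\theta)$ is finite and $w\in M(t,\theta)$. All local maximizers are KKT points, so $u$ is the only maximizer on the intersection of $\Gamma(t,x)$ with a small closed ball about $u$. If $\theta^k\to\theta$, the maximizers on the intersection of $\Gamma(t,x^k)$ with that ball converge to $u$. They are eventually local maximizers, and their multipliers converge. Therefore $\dist(w,M(t,\theta^k))\to0$.

By measurable selection and dominated convergence, the map
\[
\theta\mapsto\{w\in L^1:w(t)\in M(t,\theta(t))\text{ a.e.}\}
\]
is lower semicontinuous on $\Theta$. Its values are nonempty, closed and decomposable, so Theorem \ref{fry} applies.
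\end{proof}

An \emph{auxiliary cost} is a function $L'=L+\varphi(t,u)$, where $L\in\cL$ and $\varphi$ is measurable in $t$, smooth in $u$, and bounded together with each of its $u$-derivatives. The definitions of $K_{L'}$ and of relaxed extremals apply to such costs without change.

\begin{definition}\label{nondeg}
Let $L'$ be an auxiliary cost. A relaxed extremal $(z',\nu')$ of $(L',e')$ is \emph{nondegenerate} if
\[
\nu'_t=\sum_{i=1}^N\lambda_i(t)\delta_{w_i(t)},\qquad w_i(t)\in K_{L'}(t,\theta'(t)),
\]
with measurable weights and atoms, and the following two conditions hold.
\begin{itemize}
\item[(N1)] For some $c>0$, at every $w_i(t)$ and for almost every $t$, we have $g_j+r_j\le-c$ for all $j$, and the determinant of \eqref{bord} has modulus at least $c$.
\item[(N2)] The linearized system
\begin{equation}\label{lin}
\begin{aligned}
\dot{\hat x}&=\textstyle\sum_i\lambda_i(f_x\hat x+f_u\hat u_i),\\
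-\dot{\hat p}&=\textstyle\sum_i\lambda_i(\cH_{xx}\hat x+\cH_{xu}\hat u_i+f_x^T\hat p+G_x^T\hat\mu_i),\\
0&=\cH_{ux}\hat x+\cH_{uu}\hat u_i+f_u^T\hat p+G_u^T\hat\mu_i,\qquad 0=G_x\hat x+G_u\hat u_i,\\
\hat x(0)&=0,\qquad h_x\hat x(1)=0,\qquad -\hat p(1)=(\ell+\pi'\cdot h)_{xx}\hat x(1)+h_x^T\hat\pi
\end{aligned}
\end{equation}
has only the zero solution. Here $\cH=\cH_{L'}$, and the coefficients belonging to the index $i$ are evaluated at $(t,\theta'(t),w_i(t))$.
\end{itemize}
A \emph{labelling sequence} is a sequence of measurable maps $\iota^k:I\to\{1,\dots,N\}$ with $1_{\{\iota^k=i\}}\wstar\lambda_i$ for each $i$. We write $w_{\iota^k}$ for the function $t\mapsto w_{\iota^k(t)}(t)$.
\end{definition}

No sign condition is imposed on the second variation. In the next lemma, the costs $L(t)$ and $L'(t)$ need to be very close only outside a small set of times. This will allow us to return from auxiliary costs to continuous ones.

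\begin{lemma}\label{persist}
Let $(z',\nu')$ be a nondegenerate relaxed extremal of $(L',e')$, and let $\varepsilon>0$. There are a compact set $Q\subset\R^{n+m}$ and $\eta>0$ with the following property. Denote the $C^2$ norm on $Q$ by $\|\cdot\|_Q$, and let $\mathcal U$ be the open set of $(L,e)\in\cL\times\R^{m_h}$ such that
\begin{equation}\label{U}
\esssup_t\|L(t)-L'(t)\|_Q<1,\qquad\int_0^1\|L(t)-L'(t)\|_Q\dif t<\eta^2,\qquad|e-e'|<\eta.
\end{equation}
For each labelling sequence there is $k_0$ such that
\[
\dist\big((z',w_{\iota^k}),\cE(L,e)\big)\le\varepsilon
\]
for all $k\ge k_0$ and all $(L,e)\in\mathcal U$ with $L\in\cS$.
\end{lemma}
\begin{proof}
Take for $Q$ a product of closed balls containing the unit neighbourhood of all $(x,u)$ with $|x-x'(t)|\le1$ and $u\in\Gamma(t,x)$ for some $t$. For $|\theta-\theta'(t)|\le1$ and $\|\Lambda-L'(t)\|_Q\le1$, the sets $K_\Lambda(t,\theta)$ are uniformly bounded. Let $C_0$ bound $|X_\Lambda(t,\theta,w)|$ for these $\theta$ and $\Lambda$, and for $w$ in the union of all these sets. Below, $C$ denotes constants independent of $\rho,\eta,k,L$ and $e$.

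By (N1), the implicit function theorem applies to \eqref{square} at $w_i(t)$, uniformly in $i$ and $t$. For $|\theta-\theta'(t)|$ and $\|\Lambda-L'(t)\|_Q$ below a fixed threshold, it gives branches $\omega_i(t,\theta,\Lambda)\in K_\Lambda(t,\theta)$ through $w_i(t)$. They are measurable in $t$ and uniformly Lipschitz in $(\theta,\Lambda)$. The functions
\[
F_i(t,\theta):=X_{L'}\big(t,\theta,\omega_i(t,\theta,L'(t))\big)
\]
have bounded and equicontinuous derivatives in $\theta$. Therefore
\[
\Phi(z):=T_{e'}\Big(z,\sum_i\lambda_iF_i(\cdot,\theta)\Big)
\]
is a compact $C^1$ map near its fixed point $z'$.

The kernel of $\mathrm{Id}-\Phi'(z')$ is described by \eqref{lin}. By (N2) and the Fredholm alternative, this operator is invertible. Consequently, for every small $\rho>0$, the degree of $\mathrm{Id}-\Phi$ on the ball $\|z-z'\|<\rho$ is $\pm1$, and there is $\gamma>0$ such that
\begin{equation}\label{gap}
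\|z-\Phi(z)\|\ge\gamma\quad\text{whenever }\|z-z'\|=\rho.
\end{equation}

Let $\Theta$ be the compact convex set of $C_0$-Lipschitz arcs with $\|\theta-\theta'\|_\infty\le\rho$. Let $(L,e)$ satisfy \eqref{U}, with $L\in\cS$ and $\eta$ small. Take $S$ from Lemma \ref{select}, and extend it to all continuous arcs by composing it with a continuous retraction onto $\Theta$. The set $E:=\{t:\|L(t)-L'(t)\|_Q>\eta\}$ has measure less than $\eta$. On the closed ball $\|z-z'\|\le\rho$, define
\[
w^k[\theta](t):=\begin{cases}\omega_{\iota^k(t)}(t,\theta(t),L(t)),&t\notin E,\\ S(\theta)(t),&t\in E,\end{cases}
\qquad
\Phi^k(z):=T_e\big(z,X_L(\cdot,\theta,w^k[\theta])\big).
\]
The map $\Phi^k$ is continuous and compact, and
\[
\|\Phi^k(z)-\Phi(z)\|\le C\eta+C\sup_{t}\Big|\sum_i\int_0^t\big(1_{\{\iota^k=i\}}-\lambda_i\big)F_i(\cdot,\theta)\Big|.
\]
The functions $1_{[0,t]}F_i(\cdot,\theta)$, with $t\in I$ and $\theta\in\Theta$, form a compact subset of $L^1$. Hence the last term tends to zero uniformly for $\theta\in\Theta$. It does not involve $(L,e)$.

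Choose $\eta$ with $C\eta<\gamma/2$, and then $k_0$ such that $\|\Phi^k(z)-\Phi(z)\|<\gamma$ for $k\ge k_0$ and $\theta\in\Theta$. Any fixed point of a convex combination of $\Phi$ and $\Phi^k$ has $\theta\in\Theta$. By \eqref{gap}, it does not lie on the boundary of the ball. Homotopy invariance of the degree therefore gives a fixed point $z$ of $\Phi^k$.

Since $\theta\in\Theta$, we have $w^k[\theta](t)\in K_L(t,\theta(t))$ almost everywhere, including on $E$. Thus $(z,w^k[\theta])\in\cE(L,e)$. Its distance from $(z',w_{\iota^k})$ is at most $C(\rho+\eta)$. This is at most $\varepsilon$ if $\rho$, and then $\eta$, were chosen small enough.
\end{proof}

The following is the closing lemma. Its conclusion uses the metric $D$, because narrow closeness alone would not preserve the oscillation patterns.

\begin{lemma}\label{closing}
Let $L\in\cS$, and let $(z,\nu)$ be a controllable relaxed extremal of $(L,e)$. Given $\varepsilon>0$ and $s'\in\mathbb N$, there are an auxiliary cost $L'=L+\varphi$, a vector $e'$ and a nondegenerate relaxed extremal $(z',\nu')$ of $(L',e')$ such that
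\[
D((z,\nu),(z',\nu'))\le\varepsilon,\qquad |e'-e|\le\varepsilon,\qquad \sup_{t,u}|\partial_u^\alpha\varphi|\le\varepsilon\ \text{ for }|\alpha|\le s'.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: separating the atoms.} For almost every $t$, the set $K_L(t,\theta(t))$ is finite, and its points have distinct $u$-components. Let $I_d$ be the set of times at which these components are at mutual distance at least $4d$. The measure of $I\setminus I_d$ tends to zero with $d$.

Define $\nu^k$ by keeping $\nu_t$ on $I_d$ and using on $I\setminus I_d$ the Dirac masses supplied by (Y2). Then $\nu^k\to\nu$ narrowly. The supports are uniformly bounded, so we can fix $d$ with $\cW(\nu^k,\nu)\le\varepsilon/2$ for all $k$.

The number of atoms is bounded by some $N$ independent of $t$ and $k$. Suppressing $k$, write $\nu^k_t=\sum_{i=1}^N\lambda_i(t)\delta_{w_i(t)}$ with measurable $w_i(t)=(u_i,q_i,r_i)(t)\in K_L(t,\theta(t))$. Repetitions are allowed, and equal atoms are treated identically below.

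\emph{Step 2: strict complementarity.} Let $\tau$ be given by \eqref{rank} and let $1/k<\tau/2$. At the point $(t,x(t),u_i(t))$, put
\[
J:=\{j:g_j\ge-\tau\},\qquad J_0:=\{j:g_j\ge-1/k\}.
\]
For $y$ near $x(t)$, solve the equations
\begin{align*}
&b(t,y,v)=0,\qquad g_j(t,y,v)=0\quad(j\in J_0),\\
&g_j(t,y,v)=g_j(t,x(t),u_i(t))\quad(j\in J\setminus J_0)
\end{align*}
for $v\in u_i(t)+\operatorname{range}A^T$, with $A$ as in \eqref{rank}. For large $k$, the implicit function theorem gives a solution $U_i(t,y)$ on a tube of fixed radius. It is measurable in $t$, uniformly Lipschitz in $y$, and satisfies
\[
|U_i(t,y)-u_i(t)|\le C\big(|y-x(t)|+1/k\big).
\]
On a smaller fixed tube, the constraints outside $J$ remain below $-\tau/2$.

Let $x'$ solve $\dot x'=\sum_i\lambda_if(t,x',U_i(t,x'))$ with $x'(0)=x_0$. Put $u_i':=U_i(\cdot,x')$. Obtain $r_i'$ from $r_i$ by subtracting $1/k$ from the components in $J_0$, and set
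\[
w_i':=(u_i',q_i,r_i'),\qquad \nu'_t:=\sum_i\lambda_i\delta_{w_i'(t)},\qquad \pi':=\pi,\qquad e':=h(x'(1)).
\]
Let $p'$ solve the linear equation $-\dot p'=\sum_i\lambda_i\nabla_x\cH_L(t,x',p',w_i')$ backwards from the transversality condition.

Narrow convergence gives $\int_{[0,t]}\int X_L(\cdot,\theta,w)\dif(\nu^k-\nu)\to0$, uniformly in $t$. By Gronwall's inequality, $x'$ is therefore defined on all of $I$ for large $k$. Moreover, as $k\to\infty$,
\[
\|z'-z\|\to0,\qquad \max_i\|w_i'-w_i\|_\infty\to0,\qquad e'\to e.
\]
It follows that the errors $a_i(t):=\nabla_u\cH_L(t,\theta'(t),w_i'(t))$ tend to zero uniformly. For large $k$, we have $D((z,\nu),(z',\nu'))\le\varepsilon$, and distinct points $u_i'(t)$ are at least $3d$ apart. By Lemma \ref{open}, $(z',\nu')$ is controllable for large $k$. Each $w_i'(t)$ satisfies $b=0$, $\max\{g,r\}=0$ and $g_j+r_j\le-1/k$.

\emph{Step 3: changing the cost.} Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. Summing over the distinct atoms, define
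\[
\varphi(t,u):=\sum_i\chi\Big(\frac{u-u_i'(t)}{d}\Big)\Big[a_i(t)\cdot(u-u_i'(t))+\frac{\sigma(t)}2|u-u_i'(t)|^2\Big].
\]
Since $d$ is fixed, $\varphi$ satisfies the required bounds if $k$ is large and $|\sigma|\le2\bar\sigma$, for a small $\bar\sigma>0$. Fix such $k$ and $\bar\sigma$.

The function $\varphi$ cancels the errors $a_i$ and does not depend on $x$. Hence $(z',\nu')$ is a relaxed extremal of $(L+\varphi,e')$ for every choice of $\sigma$.

At $w_i'(t)$, the determinant of \eqref{bord} for $L+\varphi$ has modulus
\[
\det(G_uG_u^T)\prod_\kappa|\kappa-\sigma(t)|,
\]
where $\kappa$ runs over the eigenvalues of the form $(\cH_L)_{uu}$ on $\ker G_u$. At each time there are at most $Nm$ such eigenvalues in total. Among $Nm+1$ equally spaced points of $[0,\bar\sigma]$, one is therefore at distance at least $\bar\sigma/(2Nm)$ from all of them. Let $\sigma(t)$ be the first such point. This function is measurable, and (N1) holds by \eqref{rank}.

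\emph{Step 4: the linearized system.} Replace $\sigma(t)$ by $\sigma(t)+\sigma_0$, where $\sigma_0$ is a small constant. This preserves (N1), and replaces $\cH_{uu}$ by $\cH_{uu}-\sigma_0\mathrm{Id}$ in \eqref{lin}.

Allow $\sigma_0$ to range over a small complex disc. The algebraic equations in \eqref{lin} determine $(\hat u_i,\hat\mu_i)$ from $(\hat x,\hat p)$, with bounded coefficients that are holomorphic in $\sigma_0$. The terminal conditions then form $n+m_h$ linear equations for $(\hat p(0),\hat\pi)$. Their determinant $\Delta(\sigma_0)$ is holomorphic, and it vanishes exactly when \eqref{lin} has a nonzero solution.

Take a complex solution and put $\xi_i:=(\hat x,\hat u_i)$. Differentiate $\hat x^*\hat p$, where $^*$ denotes the conjugate transpose, and use \eqref{lin}. Integration gives
\[
\sigma_0\int_0^1\sum_i\lambda_i|\hat u_i|^2\dif t
=\int_0^1\sum_i\lambda_i\,\xi_i^*(\nabla^2_{x,u}\cH)\xi_i\dif t-\hat x(1)^*(\ell+\pi'\cdot h)_{xx}\hat x(1),
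\]
where $\cH$ corresponds to $\sigma_0=0$. The right-hand side is real.

If $\sigma_0$ is not real, then $\lambda_i\hat u_i=0$ for all $i$, and hence $\hat x=0$. The real and imaginary parts of $(\hat p,\hat\pi)$ now satisfy the relations in Definition \ref{ctrl}. Controllability gives $\hat\pi=0$. Thus $(\hat x,\hat p)(1)=0$ and the solution vanishes.

Consequently $\Delta\not\equiv0$, so its zeros are isolated. Any sufficiently small real $\sigma_0\ne0$ gives (N2).
\end{proof}

It remains to transfer the oscillations of a given sequence to the atoms of a nearby Young measure.

\begin{lemma}\label{label}
Let $\{w^k\}$ be uniformly integrable and generate a Young measure $\nu$ with bounded support. Let $\nu'_t=\sum_{i=1}^N\lambda_i(t)\delta_{w_i(t)}$, with bounded atoms. There is a labelling sequence such that $\|w^k-w_{\iota^k}\|_{L^1}\to\cW(\nu,\nu')$.
\end{lemma}
\begin{proof}
Disintegrating an optimal coupling gives a measurable map $\alpha(t,w)$ into the unit simplex of $\R^N$ such that
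\[
\int\alpha_i(t,w)\dif\nu_t(w)=\lambda_i(t),\qquad\int\sum_i\alpha_i(t,w)|w-w_i(t)|\dif\nu=\cW(\nu,\nu').
\]
Approximate $\alpha$ in $L^1(\nu)$ by continuous simplex-valued maps $\alpha^j$. For fixed $j$, (Y1) shows that $\alpha^j(t,w^k(t))\wstar\int\alpha^j\dif\nu_t$ and that the associated transport costs converge.

The weak$^\star$ topology is metrizable on bounded sets. Letting $j\to\infty$ sufficiently slowly with $k$, we obtain simplex-valued functions $\beta^k$ with
\[
\beta^k\wstar\lambda,\qquad\int_0^1\sum_i\beta_i^k|w^k-w_i|\dif t\to\cW(\nu,\nu').
\]
By (Y2), each $\beta^k$ can be replaced by a vertex-valued function without changing either limit. These functions define $\iota^k$.
\end{proof}

We can now state the main result. It allows the exact extremals to be sought for slightly different data as well.

\begin{theorem}\label{main}
Assume (H1)--(H3). There is a set $\mathcal R\subset\cS\times\R^{m_h}$, comeagre in $\cL\times\R^{m_h}$, with the following property. If $(L,e)\in\mathcal R$, then every tight, controllable approximate extremal sequence for $(L,e)$ satisfies
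\[
\dist\big((z^k,w^k),\cE(L,e)\big)\to0.
\]
More generally, $\dist((z^k,w^k),\cE(L_k,e_k))\to0$ whenever $(L_k,e_k)\to(L,e)$ with $L_k\in\cS$.
\end{theorem}
\begin{proof}
Fix a countable dense subset of $(Z\times\mathcal Y,D)$. Let $\mathfrak B$ be the countable family of closed balls with centre in this subset and positive rational radius that contain only controllable elements. By Lemma \ref{open}, every controllable element lies in arbitrarily small balls of $\mathfrak B$.

Fix $B\in\mathfrak B$, of radius $\varepsilon$. Let $\mathcal F_B$ be the set of $(L,e)$ that have a relaxed extremal in $B$. This set is closed. Indeed, take relaxed extremals in $B$ for a convergent sequence of data. Their measures have uniformly bounded supports, and their arcs are bounded and equi-Lipschitz. A subsequence therefore converges, in $Z$ and narrowly, to a relaxed extremal of the limit data. The limit lies in $B$ because $\cW$ is narrowly lower semicontinuous.

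Next consider all nondegenerate relaxed extremals, of all auxiliary data, at distance at most $2\varepsilon$ from the centre of $B$. For each of them, Lemma \ref{persist} with accuracy $\varepsilon$ supplies an open set $\mathcal U$. Let $\mathcal O_B$ be the union of these sets.

We claim that the closed set $\mathcal F_B\setminus\mathcal O_B$ is nowhere dense. Suppose that it contains a nonempty open set $\mathcal V$. By Lemma \ref{finite}, there is $(L,e)\in\mathcal V$ with $L\in\cS$. This pair has a relaxed extremal in $B$, which is controllable.

Lemma \ref{closing} gives data $(L+\varphi,e')$ with a nondegenerate relaxed extremal within $2\varepsilon$ of the centre. Here $e'-e$ and any prescribed finite number of $u$-derivatives of $\varphi$ are as small as we wish. Extend $\varphi$ by zero outside $I$ and mollify it in $t$, obtaining $\varphi_\delta\in\cL$. Mollification preserves the uniform bounds. We can thus arrange that, for every $\delta$, the pair $(L+\varphi_\delta,e')$ lies in $\mathcal V$ and satisfies the first inequality of \eqref{U}. Also,
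\[
\int_0^1\|\varphi_\delta(t)-\varphi(t)\|_Q\dif t\to0\quad\text{as }\delta\to0.
\]
Hence this pair belongs to $\mathcal O_B$ for small $\delta$, which is a contradiction.

It follows that
\[
\mathcal R:=(\cS\times\R^{m_h})\setminus\bigcup_{B\in\mathfrak B}(\mathcal F_B\setminus\mathcal O_B)
\]
is comeagre.

Let $(L,e)\in\mathcal R$, and suppose that $\dist((z^k,w^k),\cE(L_k,e_k))\ge\varepsilon_0>0$ along a subsequence. By Lemma \ref{limit}, we may assume that $z^k\to z$ and that $\{w^k\}$ generates $\nu$, where $(z,\nu)$ is a relaxed extremal of $(L,e)$. It is controllable by hypothesis, so it lies in some $B\in\mathfrak B$ of radius $\varepsilon<\varepsilon_0/4$.

Then $(L,e)\in\mathcal F_B$, and therefore $(L,e)\in\mathcal O_B$. Thus there is a nondegenerate relaxed extremal $(z',\nu')$ with $D((z,\nu),(z',\nu'))\le3\varepsilon$ whose set $\mathcal U$ contains $(L,e)$. This set also contains $(L_k,e_k)$ for large $k$. Choose labels by Lemma \ref{label}. Lemma \ref{persist} gives
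\begin{align*}
\limsup_k\dist\big((z^k,w^k),\cE(L_k,e_k)\big)
&\le\lim_k\big(\|z^k-z'\|+\|w^k-w_{\iota^k}\|_{L^1}\big)+\varepsilon\\
&=D((z,\nu),(z',\nu'))+\varepsilon\le4\varepsilon<\varepsilon_0 .
\end{align*}
This contradiction completes the proof.
\end{proof}

The next example shows that genericity cannot be omitted, and that the theorem does not come from a generic compactness property.

\begin{example}\label{ex}
Consider the problem
\begin{align*}
&\text{minimize }\ \int_0^1\Big(-u_1^2+\tfrac13u_2^3+x_1^2u_2\Big)\dif t\\
&\text{subject to }\ \dot x_1=u_1,\quad\dot x_2=u_1^2+u_2,\quad x(0)=0,\quad u_1^2-1\le0,\quad u_2^2-1\le0.
\end{align*}
Hypotheses (H1)--(H3) hold and $m_h=0$. Let $u_1^k$ alternate between $1$ and $-1$ on intervals of length $1/k$, let $u_2^k=0$, and let $x^k$ be the corresponding trajectory. Take $p^k=0$ and $r^k=(-1,0)$. All the conditions hold exactly, except that $\partial\cH_L/\partial u_2=-(x_1^k)^2$. Thus the sequence is tight and $\res(z^k,w^k)\le k^{-2}$.

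Every extremal has $p_2=0$, and therefore $u_2^2+x_1^2=2r_2u_2$ with $r_2\le0$. Hence either $u_2=-1$ or $u_2=x_1=0$. Moreover, $u_1=\dot x_1=0$ almost everywhere on $\{x_1=0\}$. At almost every time, then, either $u_2=-1$ or $u=(0,0)$. Every extremal consequently satisfies
\[
|u(t)-u^k(t)|\ge1\ \text{ a.e.},\qquad x_2(1)\le0<1=x_2^k(1).
\]
Shadowing fails for both the controls and the states.

Now take any measurable $u_1$ with values $\pm1$, and $u_2=-1$. The adjoint equation gives $|p_1|\le1$ and $p_2=0$. Stationarity holds with
\[
r_1=-\tfrac12(2+p_1u_1)\le-\tfrac12,\qquad r_2=-\tfrac12(1+x_1^2)\le-\tfrac12.
\]
These multipliers remain negative under small changes of $L$, uniformly in the choice of $u_1$. For every cost near $L$, all these controls are therefore extremal, and the extremal set is not compact in $L^1$.
\end{example}

\begin{remark}\label{weak}
Weak convergence of $\nabla_u\cH_L$, as used in \cite{MO2}, is not sufficient for shadowing. Take $f=0$, $g=u^2-1$ and any cost close to $u^2$. The only extremal control is close to zero. However, controls close to $\pm1/2$ can make $\nabla_u\cH_L$ alternate rapidly between $1$ and $-1$, so that it converges weakly to zero.
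\end{remark}

\section{A Sufficiency Criterion and Numerical Consequences}\label{crit}

The hypothesis on the multipliers in Theorem \ref{main} is automatic when feasibility and complementarity are tested uniformly in time. For a candidate, put
\[
V(z,w):=\esssup_t\big(|b|+|\max\{g,r\}|\big).
\]

\begin{theorem}\label{tight}
Assume (H1)--(H3), and let $(L,e)\in\cL\times\R^{m_h}$ be arbitrary. A controllable approximate extremal sequence is tight if $\|(x^k,u^k)\|_\infty$ is bounded and $V(z^k,w^k)\to0$.
\end{theorem}
\begin{proof}
For large $k$ we have $V(z^k,w^k)\le\tau$. Then $g_j<-\tau$ implies $|r_j^k|\le\tau$, and \eqref{rank} gives
\[
|(q^k,r^k)|\le c\big(1+|p^k|+|\nabla_u\cH_L(\cdot,\theta^k,w^k)|\big).
\]
The last term tends to zero in $L^1$. Gronwall's inequality yields $\|p^k\|_\infty\le c(1+|\pi^k|)$. It is therefore enough to bound $\pi^k$.

Suppose that $|\pi^k|\to\infty$ along a subsequence, and divide $(p^k,\pi^k,q^k,r^k)$ by $|\pi^k|$. The resulting arcs are bounded and the resulting multipliers are uniformly integrable. Pass to the limit as in Lemma \ref{limit}. The terms containing $L$ and $\ell$ disappear. Complementarity survives because $\min\{|g_j|,|r_j|\}\le|\max\{g_j,r_j\}|$. We obtain a pair $(\hat p,\hat\pi)$ with $|\hat\pi|=1$ satisfying the relations of Definition \ref{ctrl} along a limit point of the sequence. This contradicts controllability.
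\end{proof}

From now on the terminal state is free. We omit $e$ and $\pi$, and regard $\mathcal R$ as a subset of $\cL$. With $t_i=i/k$, the Euler transcription of (P) minimizes $\ell(x_k)+\frac1k\sum_{i<k}L(t_i,x_i,u_i)$ subject to
\[
x_{i+1}=x_i+\tfrac1kf(t_i,x_i,u_i),\qquad u_i\in\Gamma(t_i,x_i),\qquad i=0,\dots,k-1.
\]
After scaling the multipliers, its KKT conditions consist of these constraints and
\[
w_i\in K_L(t_i,x_i,p_{i+1}),\qquad p_i=p_{i+1}+\tfrac1k\nabla_x\cH_L(t_i,x_i,p_{i+1},w_i),\qquad p_k=-\nabla\ell(x_k).
\]
Let $\cE_k(L)$ be the set of candidates obtained from these KKT points by piecewise linear interpolation of $(x,p)$ and piecewise constant interpolation of $w$.

\begin{theorem}\label{num}
Assume (H1)--(H3) and $m_h=0$, and let $L\in\mathcal R$.
\begin{itemize}
\item[(a)] For all $R,\varepsilon>0$, there are $\delta>0$ and an open neighbourhood $\mathcal V$ of $L$ with the following property. Let $\tilde L\in\mathcal V\cap\cS$. Every candidate with $\|(x,u)\|_\infty\le R$, $V(z,w)\le\delta$ and residual at most $\delta$ for $\tilde L$ lies within $\varepsilon$ of $\cE(\tilde L)$.
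\end{itemize}
Suppose in addition that $|f(t,x,u)|\le c(1+|x|)$ whenever $u\in\Gamma(t,x)$. Then:
\begin{itemize}
\item[(b)] The sets $\cE_k(L)$ and $\cE(L)$ are nonempty, and
\[
\sup_{(z,w)\in\cE_k(L)}\dist\big((z,w),\cE(L)\big)\to0.
\]
\item[(c)] If $L_k\to L$ with $L_k\in\cS$, the Hausdorff distance between $\cE(L_k)$ and $\cE(L)$ tends to zero.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Otherwise there are $L_k\to L$ in $\cS$ and candidates violating the conclusion with $\delta=1/k$. Their states and controls are bounded, so their residuals for $L$ also tend to zero. They form a tight sequence by Theorem \ref{tight}. This contradicts the last assertion of Theorem \ref{main}.

(b) The discrete feasible set is nonempty and compact. By (H3) and the triangular form of the discrete dynamics, the active constraint gradients are linearly independent. Hence a minimizer exists and is a KKT point.

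The growth condition and (H2) bound $x_i$ and $u_i$ independently of $k$. Since $|(q_i,r_i)|\le c(1+|p_{i+1}|)$, the discrete Gronwall inequality bounds $p_i$ and $w_i$ as well. The interpolated arcs are thus equi-Lipschitz, and uniform continuity of the data shows that the residuals tend to zero. Any sequence chosen from the sets $\cE_k(L)$ is therefore a tight approximate extremal sequence. Theorem \ref{main} gives the assertion.

(c) By the growth condition, (H2) and Theorem \ref{tight}, any sequence chosen from the sets $\cE(L_k)$ is a tight approximate extremal sequence for $L$. It approaches $\cE(L)$ by the first assertion of Theorem \ref{main}. Likewise, any sequence in $\cE(L)$ is tight, and its distance from $\cE(L_k)$ tends to zero by the second assertion.
\end{proof}

\begin{remark}
For prescribed $R$ and $\varepsilon$, the neighbourhoods in (a) cover an open dense subset of $\cL$. The stopping test achieves accuracy $\varepsilon$ for every member of $\cS$ in that subset, and this can include costs that are smooth in time. For instance, let $m=1$ and let $f$ be polynomial. A polynomial cost belongs to $\cS$ if its leading term in $u$ has a nonzero constant coefficient and a higher degree than $f$. Such costs are dense in $\cL$.
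\end{remark}

\section{Conclusions}\label{conc}

Constraint qualifications identify the strong limits of approximate extremals, but a stopping criterion must also be meaningful when no such limit exists. Example \ref{ex} shows that regularity of the constraints does not ensure this. Under (H1)--(H3), Theorem \ref{main} shows that a generic running cost and target do ensure it for all tight, controllable sequences, however they were generated. For a free terminal state, Theorem \ref{num} gives a stopping rule with no hypothesis on the multipliers. Under linear growth, it also shows that all discrete KKT points approach the extremal set.

The result has limitations. It gives no rate. Its genericity refers to costs that are only continuous in time, and we do not know whether it holds in a topology that also controls time derivatives. Finally, the proof uses full rank of the mixed constraints and, for terminal constraints, controllability. It would be of interest to replace full rank by a weaker condition in the spirit of AWMP-regularity.

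\end{document}
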